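\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\bf Proof} }{\hfill$\blacksquare$\medskip\par}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\bm{1}}

\title{Limits of Learning ReLUs via a Sharp Gaussian Hitting Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many Gaussian samples are needed to learn a Rectified Linear Unit (ReLU) whose weights lie in an arbitrary, possibly nonconvex, set. Projected gradient descent is known to succeed with $O(n_0)$ samples, where $n_0$ is the squared Gaussian width of the descent cone. We show that this order is necessary for stable learning, for every constraint set. The reason is a new inequality of isoperimetric type, which is our main result. Let $\T$ be any subset of the unit sphere, with Gaussian width $\omega$, and let $X$ be an $n\times d$ Gaussian matrix. Then $X\T$ meets any prescribed Borel set of Gaussian measure $\Phi(-\omega+10+t)$ with probability at least $1-e^{-t^2/2}$. The bound does not involve $n$ or $d$, and half-spaces show that for every $\T$ the threshold is correct up to an additive constant. We deduce the optimal exponential rate at which ReLU fitting becomes unstable below $n_0$, a sharp lower bound on label information for any activation, and a Dvoretzky--Milman theorem without the convex hull.
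\end{abstract}

\section{Introduction}

Prior knowledge about the weights makes it possible to fit a nonlinear model with fewer samples than parameters. A basic example is a single ReLU. We observe features $x_1,\dots,x_n\in\R^d$, drawn i.i.d.\ from $\mathcal N(0,I)$, with labels $y_i=\relu(\ip{x_i}{w^*})$, where $\relu(s)=\max(0,s)$. Given a regularizer $\mathcal R$, we solve
\begin{align}\label{opt}
\min_{w\in\K}\ \mathcal L(w):=\frac1n\sum_{i=1}^n\big(\relu(\ip{x_i}{w})-y_i\big)^2,\qquad \K=\{w:\mathcal R(w)\le\mathcal R(w^*)\}.
\end{align}
Soltanolkotabi \cite{Sol} showed that projected gradient descent converges linearly to $w^*$ once $n$ exceeds a constant multiple of a geometric quantity $n_0$, whether or not $\mathcal R$ is convex. His argument that this sample size is optimal rests on the phase transition for convex linear inverse problems. For nonconvex regularizers, the minimality of $n_0$ is stated in \cite[Section 2]{Sol} as a belief.

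To prove a lower bound one must exhibit a second feasible weight vector whose predictions are close to the labels. For convex problems, duality provides it. If $\K$ is a finite set, a union of subspaces or the range of a generative model, there is no duality. Moreover, $n_0$ only records how well descent directions correlate with a random \emph{linear} functional. Why should it imply anything about the solvability of $n$ \emph{nonlinear} conditions?

We show that linear conditions are, up to an additive constant, the hardest ones to satisfy. If a set of weight vectors is rich enough to realize a linear event of a given probability, then it realizes any other event of that probability. No structure is required of the set or of the event.

\section{Measures for statistical resources}

Throughout, $X\in\R^{n\times d}$ has rows $x_i$, and $g\sim\mathcal N(0,I_d)$. We write $\nm\cdot$ for the Euclidean norm, $\B^d$ for the unit ball, and $\gamma_n$ for the standard Gaussian measure on $\R^n$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c,C$ denote positive numerical constants.

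\begin{definition}[Gaussian width]
For a nonempty bounded set $\T\subset\R^d$, let $\omega(\T)=\E\sup_{h\in\T}\ip gh$.
\end{definition}

\begin{definition}[Minimal number of samples, \cite{Sol}]
The set of descent directions at $w^*$ is
\[
\U=\big\{(w-w^*)/\nm{w-w^*}:\ w\in\K,\ w\ne w^*\big\}.
\]
The descent cone $\mathcal C$ is the smallest closed cone containing $\K-w^*$. It need not be convex. We put
\[
n_0=\omega^2(\mathcal C\cap\B^d)=\omega^2(\U\cup\{0\}).
\]
\end{definition}

We measure the difficulty of a condition on $Xh$ by comparison with a linear condition.

\begin{definition}[Depth of a target]
A Borel set $A\subset\R^n$ is a \emph{target of depth at most $a$} for $h\in\R^d$ if
\[
\P(Xh\in A)\ge\P(\ip gh>a).
\]
\end{definition}
For a unit vector $h$ this says that $\gamma_n(A)\ge\Phi(-a)$. When $a\ge0$, it is enough that $\gamma_n(A)\ge e^{-a^2/2}$. For $h=0$ and $a\ge0$, even the empty set qualifies.

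\section{Theoretical results}

\subsection{The hitting inequality}

\begin{theorem}\label{main}
Let $\T\subset\B^d$ be an arbitrary nonempty set. For each $h\in\T$ let $A_h\subset\R^n$ be a target of depth at most $a_h\in\R$ for $h$. Suppose that
\[
\Delta:=\E\sup_{h\in\T}\big(\ip gh-a_h\big)\ge10 .
\]
Then, on an event of probability at least $1-e^{-(\Delta-10)^2/2}$, there is an $h\in\T$ with $Xh\in A_h$.
\end{theorem}

When all depths equal $a$, we have $\Delta=\omega(\T)-a$. So a subset of the sphere of width $\omega$ hits targets of measure $e^{-(1-o(1))\omega^2/2}$, just as $e^{\omega^2/2}$ independent trials would.

The threshold is correct for every $\T$ and every choice of depths. The half-spaces $A_h=\{z:z_1>a_h\}$ are hit exactly when $\sup_h(\ip{x_1}h-a_h)>0$. By Gaussian concentration this has probability at least $1-e^{-\Delta^2/2}$ if $\Delta>0$, and at most $e^{-\Delta^2/2}$ if $\Delta<0$. Theorem \ref{main} extends the first bound to all targets, at the cost of a shift by $10$. Some shift is necessary. If $\T=\{h,-h\}$ with $\nm h=1$, $A_{-h}=-A_h$ and $\gamma_n(A_h)=\Phi(s)$ with $s$ large, then $\Delta=s+\sqrt{2/\pi}$, while the probability of a miss is $\Phi(-s)$.

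The theorem is also a nonlinear comparison principle. Let $\T\subset\B^d$ be countable, and let $f_h$ be any Borel functions such that $f_h(Xh)$ has the same law as $\ip gh$. Taking $A_h=\{f_h>a\}$ and integrating the tail gives
\[
\E\sup_{h\in\T}f_h(Xh)\ge\omega(\T)-12 .
\]

\subsection{Consequences for learning ReLUs}

\begin{theorem}\label{reluthm}
Let $\mathcal R$ be any regularizer, let $w^*\neq0$, and let $m$ be the number of positive labels.
\begin{itemize}
\item[(i)] If $n\ge Cn_0$, then with probability at least $1-3e^{-cn}$ we have $\mathcal L(w)\ge c\nm{w-w^*}^2$ for all $w\in\K$.
\item[(ii)] Let $0<\delta<1$ and $n\le\delta^2n_0/1600$. With probability at least $1-2e^{-\delta^2n_0/3200}$ there is a $w\in\K\setminus\{w^*\}$ that fits all zero labels exactly and obeys
\begin{align}\label{unstable}
\max_i\big|\relu(\ip{x_i}w)-y_i\big|\le\exp\Big(-(1-\delta)\frac{n_0}{2m}\Big)\nm{w-w^*}.
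\end{align}
The right side is read as $0$ when $m=0$.
\end{itemize}
\end{theorem}

Part (i) uses standard tools, and part (ii) is the new statement. Since $m\approx n/2$, the factor in \eqref{unstable} is roughly $e^{-n_0/n}$. A label perturbation of that relative size makes $w$ and $w^*$ indistinguishable, so any algorithm errs by at least $\nm{w-w^*}/2$ on one of them. Thus the sample complexity of stable learning has order $n_0$ for every regularizer and every nonzero weight vector.

The exponent is optimal. Let $\K$ consist of $w^*$ and the points $w^*+re_j$, where $e_1,\dots,e_N$ are orthonormal and orthogonal to $w^*$. Then $n_0=(2+o(1))\log N$. Condition on the labels, and suppose that $r$ is smaller than all positive ones. For $\epsilon\le1$, the probability that some competitor fits the labels within $\epsilon r$ is at most $N\epsilon^m$. Hence $1-\delta$ cannot be replaced by $1+\delta$. In this example one positive label of infinite precision identifies $w^*$. So the belief in \cite{Sol} fails for exact noiseless recovery, and stability is the sense in which it holds.

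The obstruction is not specific to the ReLU. In the next result the map $\Psi$ may apply any activation, or any fixed deep network, to the pre-activations. It may then quantize or compress all the outputs jointly.

\begin{theorem}\label{bits}
Suppose that $\nm w=1$ and $\ip w{w^*}\ge0$ for all $w\in\K$. Let $n$ be arbitrary, and let $\Psi$ be a Borel map on $\R^n$ taking at most $L$ values. If $t\ge0$ and
\[
\sqrt{2\log L}\le\sqrt{n_0}-11-2t,
\]
then with probability at least $1-5e^{-t^2/2}$ some $w\in\K\setminus\{w^*\}$ has $\Psi(Xw)=\Psi(Xw^*)$.
\end{theorem}

In words, the labels must occupy at least $(1-o(1))n_0/2$ nats. The constant $1/2$ is again optimal. For the competitors $\rho w^*+\sqrt{1-\rho^2}e_j$ with $\rho$ close to $1$, we have $n_0=(1+\rho+o(1))\log N$. The map $\Psi(z)=\lfloor kz_1\rfloor\bmod L$, with $k$ large, separates them all from $w^*$ with high probability once $L\gg N$.

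Our last result describes all the predictions that a constraint set allows when samples are scarce.

\begin{theorem}\label{ball}
Let $\K\subset\B^d$ be an arbitrary nonempty set, let $\omega=\omega(\K)$, and let $0<\delta\le1/2$. Suppose that $n\le c\delta^2\omega^2/\log(1/\delta)$. With probability at least $1-2e^{-c\delta^2\omega^2}$ we have $X\K\subset(1+\delta)\omega\B^n$ and
\[
\inf_{w\in\K}\nm{Xw-z}_\infty\le e^{-c\delta^2\omega^2/n}\qquad\text{for all }z\in(1-\delta)\omega\B^n .
\]
\end{theorem}

In this regime a ReLU with weights in $\K$ fits every nonnegative label vector of norm at most $(1-\delta)\omega$ to the stated accuracy. It produces none of norm above $(1+\delta)\omega$. On the training set, every regularizer acts like a bound on the Euclidean norm of the pre-activations.

\section{Discussion and prior art}

Gordon's theorem \cite{Gor} shows that about $n_0$ linear measurements suffice for stable recovery over any cone; see \cite{CRPW}. For convex cones this is sharp \cite{ALMT}. Algorithmic upper bounds for nonconvex constraints appear in \cite{ORS} for linear observations and in \cite{Sol} for ReLUs. A recent treatment of sparse ReLU regression is \cite{CM}. Lower bounds for general sets, such as those in \cite{PVY}, use packing numbers and concern the worst weight vector in the set. Theorem \ref{reluthm} is in terms of the width and holds at each weight vector.

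The closest predecessor of Theorem \ref{main} is Neeman's multidimensional noise stability theorem \cite{Nee}, which extends work of Borell \cite{Bor} and of Isaksson and Mossel \cite{IM}. In our language, it says that parallel half-spaces are exactly the hardest targets \emph{when all inner products in $\T$ are nonnegative}. For such sets it already implies Theorem \ref{main}. Without the sign condition its conclusion is false, as $\T=\{h,-h\}$ shows. Passing to a subset does not recover the sharp threshold either. For example, a subset of the sphere with nonnegative inner products has diameter at most $\sqrt2$, and hence width at most $\sqrt{d/2}$. Our contribution is that negative correlations, however many there are, cost only an additive constant.

The proof uses several known ideas. Following the conditional probability of a set along a Brownian path, in the coordinate $\Phi^{-1}$, is Eldan's approach to Borell's theorem \cite{Eld}. Lemma \ref{royen} is the mechanism of Royen's proof of the Gaussian correlation inequality \cite{Roy,LM}. Lemma \ref{trace} is a variant of Fiedler's inequality $M\circ M^{-1}\succeq I$ for the entrywise product. Passing to the sum and difference of two independent copies is a classical device, used for correlation inequalities in \cite{Mil,NT}. The new steps are the second-order estimate \eqref{drift}, which has no sign condition, and the stopping argument that turns it into a tail bound.

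The Dvoretzky--Milman theorem says that the \emph{convex hull} of $X\K$ is close to a ball \cite[Theorem 11.3.3]{Ver}; see \cite{Mou} for recent results on convex sets. Theorem \ref{ball} shows that $X\K$ itself fills this ball. Finally, our results assert existence only. They give no algorithm for finding $h$, and they do not say that gradient descent from a particular starting point fails on noiseless data.

\section{Proofs}

\subsection{Preliminaries}

We use the standard facts that a $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Our first lemma bounds the depth of a translated convex set.

\begin{lemma}\label{shift}
Let $\Q\subset\R^n$ be closed and convex, with $0\in\Q$ and $\gamma_n(\Q)\ge e^{-q^2/2}$ for some $q\ge0$. If $z\in\R^n$ and $0<\nm h\le1$, then $z+\Q$ has depth at most $q+\nm z$ for $h$.
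\end{lemma}
\begin{proof}
We have $\gamma_n(\Q)\ge\Phi(-q)$. The Neyman--Pearson lemma then gives $\gamma_n(x+\Q)\ge\Phi(-q-\nm x)$ for every $x$. Put $r=\nm h$. Since $\Q/r\supset\Q$,
\[
\P(Xh\in z+\Q)\ge\gamma_n(z/r+\Q)\ge\Phi\big(-(q+\nm z)/r\big)=\P\big(\ip gh>q+\nm z\big).
\]
\end{proof}

The next lemma is Royen's argument \cite{Roy,LM} in the form we need. A subscript $J$ denotes a principal submatrix.

\begin{lemma}\label{royen}
Let $\Sigma$ be a positive definite $k\times k$ matrix. Let $E$ be symmetric, with $\tr(\Sigma_J^{-1}E_J)\ge0$ for all nonempty $J$. If $Y\sim\mathcal N(0,\Sigma+\epsilon E)$, then for all $r\in[0,\infty)^k$,
\[
\frac{d}{d\epsilon}\Big|_{\epsilon=0}\P\big(|Y_i|\le r_i\text{ for all }i\big)\le0 .
\]
\end{lemma}
\begin{proof}
For $x\in[0,\infty)^k$ let $R_\epsilon(x)=\P(Y_i^2/2\le x_i\ \forall i)$, and let $\dot R$ be its derivative at $\epsilon=0$. The $\epsilon$-derivative of the Gaussian density has an integrable bound near $\epsilon=0$. So $\dot R$ is bounded and continuous, and we may differentiate under the integrals below. For $\Lambda=\operatorname{diag}(\lambda)$ with all $\lambda_i>0$,
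\[
\int e^{-\ip\lambda x}R_\epsilon(x)\,dx=\det\big(I+\Lambda(\Sigma+\epsilon E)\big)^{-1/2}\prod_i\lambda_i^{-1}.
\]
Use the expansion $\det(I+\Lambda S)=\sum_J\det S_J\prod_{i\in J}\lambda_i$ and differentiate. This gives
\[
-\int e^{-\ip\lambda x}\dot R(x)\,dx=\frac12\det(I+\Lambda\Sigma)^{-3/2}\sum_{J\ne\emptyset}\det(\Sigma_J)\tr(\Sigma_J^{-1}E_J)\prod_{i\notin J}\lambda_i^{-1}.
\]
The factor $\det(I+\Lambda\Sigma)^{-3/2}$ is the Laplace transform of the sum of three independent copies of $(Y_i^2/2)_i$ at $\epsilon=0$. Each product $\prod_{i\notin J}\lambda_i^{-1}$ is the Laplace transform of Lebesgue measure on a face of the orthant, or of a point mass if the product is empty. Hence the right side is the Laplace transform of a nonnegative measure. By uniqueness, this measure is $-\dot R(x)\,dx$. Continuity gives $\dot R\le0$ everywhere.
\end{proof}

We will check the hypothesis of Lemma \ref{royen} with the following inequality.

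\begin{lemma}\label{trace}
Let $M$ be positive semidefinite, let $\Gamma=M+\one\one^T$ be invertible, and let $V$ be real diagonal. Then
\[
\tr(\Gamma^{-1}VMV)\ge\tr\big(\Gamma^{-1}V^2(M-\one\one^T)\big).
\]
\end{lemma}
\begin{proof}
Put $A=\Gamma^{-1/2}V\Gamma^{1/2}$ and $x=\Gamma^{-1/2}\one$. Then $\Gamma^{-1/2}M\Gamma^{-1/2}=I-xx^T\succeq0$. The two sides equal $\tr(A(I-xx^T)A^T)$ and $\tr(A^2(I-2xx^T))$. Choose an orthonormal basis in which $I-xx^T=\operatorname{diag}(\nu)$, where $0\le\nu_1\le1$ and $\nu_j=1$ for $j>1$. In this basis the difference of the two sides is
\[
(1-\nu_1)A_{11}^2+\sum_{i<j}\big(A_{ij}^2+\nu_iA_{ji}^2-2\nu_iA_{ij}A_{ji}\big)\ge\sum_{i<j}\nu_i(A_{ij}-A_{ji})^2\ge0 .
\]
\end{proof}

\subsection{The hitting inequality (Proof of Theorem \ref{main})}

We begin with some reductions. The function $g\mapsto\sup_h(\ip gh-a_h)$ is already the supremum over a countable subfamily, because $\R^{d+1}$ is separable. By monotone convergence we may therefore assume that $\T$ is finite. The maximum is then $1$-Lipschitz in $g$, so Cantelli's inequality gives
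\[
\P\Big(\max_{h\in\T}(\ip gh-a_h)\le\Delta-1\Big)\le\frac12 .
\]
If $0\in\T$ and $a_0<0$, then $0\in A_0$ and we are done. Otherwise we may delete $0$ from $\T$ without changing the displayed event. Now divide $h$, $A_h$ and $a_h$ by $\nm h$. This can only shrink the displayed event, since $\Delta-1>0$. We are left with unit vectors $h_1,\dots,h_N$ and sets $A_i$ with $\gamma_n(A_i)\ge\Phi(-a_i)$. We may assume that $\gamma_n(A_i)<1$ for all $i$.

Next, add $N$ coordinates and replace $h_i$ by $\sqrt{1-\eta^2}\,h_i+\eta e_{d+i}$. As $\eta\to0$, the indicator of $\{Xh_i\in A_i\}$ converges in $L^2$ to the original one, by strong continuity of the Ornstein--Uhlenbeck semigroup. So it suffices to prove the bound for all small $\eta>0$. Keep the notation $h_i$ and $d$, and put
\[
Z_i=\ip g{h_i},\qquad M_{ij}=\ip{h_i}{h_j},\qquad p_1=2\Phi(1)-1\approx0.683,\qquad p_2=2\Phi(2)-1\approx0.954.
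\]
The matrix $M$ is now positive definite, and for small $\eta$,
\begin{align}\label{start}
\P\Big(\max_i(Z_i-a_i)\le\Delta-1\Big)\le p_1 .
\end{align}
We must bound the probability of the event $\mathrm{Miss}=\{Xh_i\notin A_i\text{ for all }i\}$.

Let $B(s)$, $0\le s\le1$, be an $n\times d$ matrix of independent Brownian motions with $B(1)=X$, and let $\mathcal F_s$ be its filtration. For $s<1$ define the current depth $\beta_i(s)\in\R$ by
\[
\Phi(-\beta_i(s))=\P(Xh_i\in A_i\mid\mathcal F_s).
\]
Then $\beta_i(0)\le a_i$, and $\beta_i(s)$ is a smooth function of $(s,B(s)h_i)$. The right side is a martingale, so It\^o's formula gives
\[
d\beta_i=\ip{v_i}{dB\,h_i}+\tfrac12\beta_i\nm{v_i}^2ds
\]
for continuous adapted vectors $v_i(s)\in\R^n$. By martingale convergence, almost surely on $\mathrm{Miss}$ every $\beta_i(s)$ tends to $+\infty$ as $s\to1$.

We follow the depths through one potential. Let $Z_0$ be standard normal and independent of $g$. For $b\in\R^N$ put
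\[
F(b)=\P\big(Z_i\le b_i+Z_0\text{ for }1\le i\le N\ \big|\ |Z_0|\le1\big).
\]
This function takes values in $(0,1)$ and has bounded derivatives of all orders. We write $F_i\ge0$ and $F_{ij}$ for its partial derivatives. The conditional density of $Z_0$ is less than $1$, so
\begin{align}\label{lip}
0\le F(b+t\one)-F(b)\le t\qquad(t\ge0).
\end{align}
This property is the reason for including $Z_0$.

For a fixed level $t$, let $P_t(s)=F(\beta(s)+t\one)$. By It\^o's formula, $P_t$ has drift $\mu/2$ and quadratic variation rate $\sigma^2$, where
\begin{align}\label{ito}
\mu=\sum_{i,j}M_{ij}\ip{v_i}{v_j}F_{ij}+\sum_i\beta_i\nm{v_i}^2F_i,\qquad
\sigma^2=\sum_{i,j}M_{ij}\ip{v_i}{v_j}F_iF_j .
\end{align}
The derivatives are evaluated at $b=\beta(s)+t\one$. We bound these two quantities in turn and combine the bounds in Section \ref{together}.

\subsubsection{Bounding the drift in \eqref{ito}}

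We claim that whenever $F(b)\ge1/2$, all $v_1,\dots,v_N\in\R^n$ satisfy
\begin{align}\label{drift}
\sum_{i,j}M_{ij}\ip{v_i}{v_j}\Big(F_{ij}-\frac{F_iF_j}F\Big)\le-\sum_i(b_i-4)\nm{v_i}^2F_i .
\end{align}
Both sides are sums over the $n$ coordinates, so we may take the $v_i$ to be scalars. By homogeneity we may also replace $F$ in \eqref{drift} by its constant multiple
\[
G(b)=\P\big(|Z_0|\le1,\ Z_i-Z_0\le b_i\text{ for }1\le i\le N\big).
\]

We first express products of values of $G$ through symmetric boxes. Let $Z'$ be an independent copy of $Z=(Z_0,\dots,Z_N)$. The vectors $S=(Z+Z')/2$ and $D=(Z-Z')/2$ are independent. Define
\[
Y_0=-D_0,\quad r_0=1-|S_0|,\qquad Y_i=D_i-D_0,\quad r_i=b_i+S_0-S_i\quad(1\le i\le N).
\]
The conditions $|Z_0|,|Z_0'|\le1$ together say that $|Y_0|\le r_0$. For $x\in\R^N$, the conditions $Z_i-Z_0\le b_i+x_i$ and $Z'_i-Z'_0\le b_i-x_i$ together say that $|Y_i-x_i|\le r_i$. With $x_0=0$, we obtain
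\begin{align}\label{double}
G(b+x)G(b-x)=\P\big(|Y_i-x_i|\le r_i\text{ for }0\le i\le N\big).
\end{align}
Here $Y$ is independent of $r$. Its covariance is $\Gamma/2$, where $\Gamma=\bar M+\one\one^T$ is positive definite and $\bar M=\operatorname{diag}(0,M)$.

We now compare two perturbations of $Y$. Let $\xi\sim\mathcal N(0,\bar M)$ be independent of $Z$ and $Z'$. Put $v_0=0$ and $V=\operatorname{diag}(v_0,\dots,v_N)$. For $\epsilon\ge0$ define
\begin{align*}
H_1(\epsilon)&=\P\big(|Y_i-\sqrt\epsilon\,v_i\xi_i|\le r_i\text{ for }0\le i\le N\big),\\
H_2(\epsilon)&=\P\big(|Y_i+\epsilon v_i^2(D_i+D_0)|\le r_i\text{ for }0\le i\le N\big).
\end{align*}
Both perturbed vectors are centered Gaussian and independent of $r$. At $\epsilon=0$ their covariance matrices have derivatives
\[
E_1=V\bar MV,\qquad E_2=\tfrac12\big[V^2(\bar M-\one\one^T)+(\bar M-\one\one^T)V^2\big].
\]
Since $V$ is diagonal, Lemma \ref{trace} applied to $\bar M_J$ and $V_J$ gives $\tr(\Gamma_J^{-1}(E_1-E_2)_J)\ge0$ for all $J$. The derivative of a box probability is linear in the derivative of the covariance, and is bounded uniformly in the box. Apply Lemma \ref{royen} with $E=E_1-E_2$ for each fixed $r$, noting that the box is empty if some $r_i<0$. Averaging over $r$ gives
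\begin{align}\label{compare}
H_1'(0)\le H_2'(0).
\end{align}

It remains to compute these derivatives. By \eqref{double} and Taylor's formula,
\begin{align}\label{H1}
H_1'(0)=\sum_{i,j\ge1}M_{ij}v_iv_j\,(GG_{ij}-G_iG_j).
\end{align}
In the original variables, $H_2(\epsilon)$ is the probability that $|Z_0|,|Z_0'|\le1$ and that, for $1\le i\le N$,
\[
Z_i-Z_0+\epsilon v_i^2(D_i+D_0)\le b_i,\qquad Z_i'-Z_0'-\epsilon v_i^2(D_i+D_0)\le b_i .
\]
This is the measure of a moving polyhedron under a nondegenerate Gaussian law, so its derivative is a sum of integrals over the facets. The facets $|Z_0|=1$ and $|Z_0'|=1$ do not move. The two facets with index $i$ contribute equally, as we see by exchanging $Z$ and $Z'$. Since $2(D_i+D_0)=(Z_i+Z_0)-(Z_i'+Z_0')$, we get
\begin{align}\label{H2}
H_2'(0)=-G\sum_{i\ge1}v_i^2G_i\,\big(\E_i[Z_i+Z_0]-\E_*[Z_i+Z_0]\big).
\end{align}
Here $\E_*$ is the Gaussian average over the polyhedron defining $G(b)$, and $\E_i$ is the Gaussian average over its facet $Z_i-Z_0=b_i$.

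On that facet, $Z_i+Z_0=b_i+2Z_0\ge b_i-2$. Also $\E_*Z_0\le1$. Since $Z_i$ is independent of $Z_0$, we have $\E_*Z_i\le\E[\max(Z_i,0)]/F(b)\le1$. So the bracket in \eqref{H2} is at least $b_i-4$. Combining \eqref{compare}, \eqref{H1} and \eqref{H2} proves \eqref{drift}.

Write $\mathcal E=\sum_i\nm{v_i}^2F_i$. Substituting $b=\beta+t\one$ in \eqref{drift} cancels the terms in $\beta_i$ in \eqref{ito}, and leaves
\begin{align}\label{mubound}
\mu\le\frac{\sigma^2}{P_t}-(t-4)\mathcal E\qquad\text{whenever }P_t\ge\tfrac12 .
\end{align}

\subsubsection{Bounding the quadratic variation in \eqref{ito}}

For $p\in(0,1)$ define $u(p)>0$ by $p=2\Phi(u(p))-1$. We claim that
\begin{align}\label{qv}
\sigma^2\le2\varphi(u(F))\,\mathcal E .
\end{align}
Fix a unit vector $x\in\R^d$. For $|z|\le1$ consider the polyhedron $\{g:\ip g{h_i}\le b_i+z\ \forall i\}$. The derivative of its Gaussian measure in $b_i$ is the integral of the Gaussian density over the $i$th facet. For $y\perp x$, the line $y+\R x$ meets the polyhedron in an interval of parameters $[\alpha,\alpha']$. Let $f(y,z)$ be the one-dimensional Gaussian measure of this interval. The projection of the $i$th facet onto $x^\perp$ has Jacobian $|\ip{h_i}x|$, so
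\[
\sum_iF_i\,|\ip{h_i}x|=\E\big[\varphi(\alpha)+\varphi(\alpha')\big].
\]
In this expectation $y$ is standard Gaussian on $x^\perp$ and $z$ has the conditional law of $Z_0$. Empty intervals and infinite endpoints contribute zero.

The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave and nonnegative. For a nonempty interval,
\[
\varphi(\alpha)+\varphi(\alpha')=\mathcal I(\Phi(\alpha))+\mathcal I(\Phi(-\alpha'))\le2\mathcal I\big((1-f)/2\big).
\]
Since $\E f=F$, Jensen's inequality bounds the expectation by $2\mathcal I((1-F)/2)=2\varphi(u(F))$. As $|\ip{h_i}x|\le1$, it follows that
\[
\sum_iF_ih_ih_i^T\preceq2\varphi(u(F))\,I .
\]
The matrix $W=\sum_iF_iv_ih_i^T$ has Frobenius norm $\sigma$. By Cauchy--Schwarz,
\[
\sigma^2=\sum_iF_i\ip{v_i}{Wh_i}\le\mathcal E^{1/2}\Big(\sum_iF_i\nm{Wh_i}^2\Big)^{1/2}\le\big(2\varphi(u(F))\,\mathcal E\big)^{1/2}\sigma .
\]
This proves \eqref{qv}.

\subsubsection{Combining the bounds}\label{together}

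Fix $t\ge6$ and put $\theta=t-4$. For $p_1\le p\le1$ define
\[
\psi_t(p)=\int_{p_1}^p\frac{e^{\theta u(q)}}q\,dq=2e^{\theta^2/2}\int_1^{u(p)}\frac{\varphi(x-\theta)}{2\Phi(x)-1}\,dx,
\]
where $u(1)=\infty$. This function is nonnegative, increasing and bounded, and
\begin{align}\label{ratio}
\frac{\psi_t(p_2)}{\psi_t(1)}\le\frac{\Phi(2-\theta)}{p_1\Phi(\theta-1)}\le2\Phi(6-t).
\end{align}
Moreover $\psi_t''/\psi_t'=\theta/(2\varphi(u(p)))-1/p$. While $P_t>p_1$, the bounds \eqref{mubound} and \eqref{qv} show that the drift of $\psi_t(P_t)$ is
\[
\frac12\big(\psi_t'\mu+\psi_t''\sigma^2\big)\le\frac{\theta\psi_t'}2\Big(\frac{\sigma^2}{2\varphi(u(P_t))}-\mathcal E\Big)\le0 .
\]

We use one level until its potential falls to $p_1$, and then move to a higher level. For $k\ge0$ let
\[
t_k=\Delta-2+k/4,\qquad\tau_k=\inf\{s<1:P_{t_k}(s)\le p_1\},
\]
with $\tau_k=1$ if there is no such $s$. These stopping times are nondecreasing in $k$. By \eqref{start} and $\beta_i(0)\le a_i$, we have $\tau_0=0$. On $\mathrm{Miss}$ the paths $\beta_i$ are almost surely bounded below, so $\tau_k=1$ for large $k$. Therefore, up to a null set, $\mathrm{Miss}$ is the union of the events
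\[
\Omega_k=\mathrm{Miss}\cap\{\tau_{k-1}<1=\tau_k\},\qquad k\ge1 .
\]

Condition on $\mathcal F_{\tau_{k-1}}$ and suppose that $\tau_{k-1}<\tau_k$. By \eqref{lip},
\[
p_1<P_{t_k}(\tau_{k-1})\le p_1+1/4\le p_2.
\]
The process $\psi_{t_k}(P_{t_k})$, started at $\tau_{k-1}$ and stopped at $\tau_k$, is a bounded nonnegative local supermartingale, and hence a supermartingale. It starts at a value at most $\psi_{t_k}(p_2)$, and on $\Omega_k$ it converges to $\psi_{t_k}(1)$. So \eqref{ratio} gives $\P(\Omega_k)\le2\Phi(6-t_k)$. Summing over $k$,
\[
\P(\mathrm{Miss})\le\sum_{k\ge1}2\Phi\big(8-\Delta-k/4\big)\le8\int_{\Delta-8}^\infty\Phi(-x)\,dx\le8\varphi(\Delta-8)\le8\varphi(2)\,e^{-(\Delta-10)^2/2}.
\]
Since $8\varphi(2)<1$, Theorem \ref{main} follows.

\subsection{Stability of ReLU fitting (Proof of Theorem \ref{reluthm})}

Let $e=w^*/\nm{w^*}$, and let $\Pi$ be the orthogonal projection onto $e^\perp$.

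\subsubsection{Proof of part (i)}

For $u\in\U$ consider
\[
f_1(x,u)=\min\big(\relu(\ip xu),1\big),\qquad f_2(x,u)=1_{\{\ip xe\ge1\}}\min\big(|\ip xu|,1\big).
\]
Both take values in $[0,1]$ and have mean at least $1/200$. For $f_2$ this follows from $\P(\ip xe\ge1)>0.15$ and $\P(|\ip xu|\le0.1)<0.08$. For fixed $x$, both are $1$-Lipschitz functions of $\ip xu$ that vanish at $0$. By symmetrization and the contraction principle, the expected supremum over $\U$ of the mean minus the sample mean is at most $2\sqrt{n_0/n}$.

Put $\kappa=1/400$ and let $n\ge Cn_0$. By the bounded differences inequality and Gaussian concentration, with probability at least $1-3e^{-cn}$ both sample means are at least $\kappa$ for all $u\in\U$, and $\nm{Xe}\le2\sqrt n$.

Write $w=w^*+ru$ with $u\in\U$, and let $s=\nm{w^*}$. Note that $\sqrt{\mathcal L(w)}$ is at least the average absolute residual. Suppose first that $r\le8s/\kappa$. A sample with $\ip{x_i}e\ge1$ has absolute residual at least $\min(r|\ip{x_i}u|,s)\ge(\kappa r/8)f_2(x_i,u)$. Hence $\sqrt{\mathcal L(w)}\ge\kappa^2r/8$. Suppose next that $r>8s/\kappa$. Every absolute residual is at least $rf_1(x_i,u)-2s|\ip{x_i}e|$. Hence $\sqrt{\mathcal L(w)}\ge\kappa r-4s\ge\kappa r/2$.

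\subsubsection{Proof of part (ii)}

Put $t=\delta\sqrt{n_0}/40$, so that $1\le n\le t^2$. The vector $z=Xe$ is independent of $X\Pi$, and $\nm z\le2t$ with probability at least $1-e^{-t^2/2}$. Condition on such a $z$. This fixes the labels and $m$. Let $\epsilon=\exp(-(1-\delta)n_0/(2m))$ and
\[
\Q=\big\{\zeta\in\R^n:\ |\zeta_i|\le\epsilon\text{ if }z_i>0,\quad\zeta_i\le0\text{ if }z_i\le0\big\}.
\]
Since $\gamma_1([-\epsilon,\epsilon])\ge\epsilon/2$, we have $\gamma_n(\Q)\ge2^{-n}e^{-(1-\delta)n_0/2}$. This also holds when $m=0$. Thus $\gamma_n(\Q)\ge e^{-q^2/2}$ with
\[
q=(1-\delta/2)\sqrt{n_0}+2t=\sqrt{n_0}-18t .
\]

Let $\T=\Pi\U\cup\{0\}$. Then
\begin{align}\label{width}
\omega(\T)\ge\sqrt{n_0}-\E|\ip ge|\ge\sqrt{n_0}-1 .
\end{align}
For each nonzero $h\in\T$ choose $u_h\in\U$ with $\Pi u_h=h$, and set $A_h=\Q-\ip{u_h}ez$. Set $A_0=\emptyset$. By Lemma \ref{shift}, all these targets have depth at most $\sqrt{n_0}-16t$. Hence $\Delta\ge16t-1\ge10+t$.

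Apply Theorem \ref{main} on $e^\perp$. With conditional probability at least $1-e^{-t^2/2}$, it gives a $u\in\U$ with $Xu\in\Q$. Choose $r>0$ with $w=w^*+ru\in\K$. Then $\ip{x_i}w=\nm{w^*}z_i+r(Xu)_i$. This is nonpositive when $y_i=0$, and is within $\epsilon r$ of $y_i$ when $y_i>0$. This proves \eqref{unstable}.

\subsection{Label information (Proof of Theorem \ref{bits})}

For $z\in\R^n$ and $0\le\rho<1$, let
\[
A(z,\rho)=\big\{\zeta\in\R^n:\Psi(\rho z+\sqrt{1-\rho^2}\,\zeta)=\Psi(z)\big\}.
\]
We first show that for $z\sim\gamma_n$ and any $p>0$,
\begin{align}\label{cells}
\P\big(\gamma_n(A(z,\rho))\ge p\text{ for all }0\le\rho<1\big)\ge1-4Lp .
\end{align}
Let $W$ be a Brownian motion in $\R^n$ with $W(1)=z$. For each value $\ell$ of $\Psi$, consider the continuous martingale $\pi_s(\ell)=\P(\Psi(W(1))=\ell\mid W(s))$, $s<1$. By optional stopping, the probability that it falls below $2p$ and that $\Psi(z)=\ell$ is at most $2p$. Summing over $\ell$ gives
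\[
\P\Big(\inf_{s<1}\pi_s(\Psi(z))<2p\Big)\le2Lp .
\]
By Markov's inequality, outside a set of $z$ of measure at most $4Lp$, this event has conditional probability at most $1/2$ given $z$. For such $z$ we have $\E[\pi_\rho(\Psi(z))\mid z]\ge p$ for all $\rho$. Given $z$, the vector $W(\rho)$ has law $\mathcal N(\rho z,\rho(1-\rho)I)$. Adding an independent $\mathcal N(0,(1-\rho)I)$ vector gives the law $\mathcal N(\rho z,(1-\rho^2)I)$. So the conditional expectation equals $\gamma_n(A(z,\rho))$, which proves \eqref{cells}.

Now let $z=Xw^*$, $a=\sqrt{n_0}-11-t$ and $p=e^{-a^2/2}$. Since $a\ge\sqrt{2\log L}+t$, we have $4Lp\le4e^{-t^2/2}$. Condition on a $z$ in the event of \eqref{cells}. Each $w\in\K\setminus\{w^*\}$ has the form $\rho w^*+\sqrt{1-\rho^2}\,h$, with $0\le\rho<1$ and $h$ a unit vector orthogonal to $w^*$. Let $\T$ consist of these vectors $h$ and $0$. For each nonzero $h\in\T$ choose one corresponding $\rho$ and put $A_h=A(z,\rho)$. Put $A_0=\emptyset$.

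All these targets have depth at most $a$. The set $\Pi\U$ lies in the convex hull of $\T$, so \eqref{width} gives $\omega(\T)\ge\sqrt{n_0}-1$. Hence $\Delta\ge10+t$. Theorem \ref{main}, applied on the orthogonal complement of $w^*$, yields the required $w$ with conditional probability at least $1-e^{-t^2/2}$.

\subsection{The set of predictions (Proof of Theorem \ref{ball})}

Put $t=\delta\omega/16$. If $c$ is small enough, the hypothesis on $n$ implies
\[
1\le n\le t^2\qquad\text{and}\qquad n\log(5\omega/\sqrt n)\le t^2/8 .
\]
Chevet's inequality gives $\E\sup_{w\in\K}\nm{Xw}\le\omega+\sqrt n$. By concentration, $X\K\subset(\omega+2t)\B^n$ with probability at least $1-e^{-t^2/2}$.

For the second assertion, let $\epsilon=e^{-t^2/(8n)}$ and $\Q=[-\epsilon/2,\epsilon/2]^n$. Then $\gamma_n(\Q)\ge(\epsilon/4)^n\ge e^{-(2t)^2/2}$. Let $\mathcal G$ be the set of points of $\epsilon\mathbb Z^n$ with norm at most $(1-\delta)\omega+t$. The cubes $z+\Q$ with $z\in\mathcal G$ cover $(1-\delta)\omega\B^n$ and lie inside $\omega\B^n$. Comparing volumes,
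\[
|\mathcal G|\le\Big(\frac{5\omega}{\epsilon\sqrt n}\Big)^n\le e^{t^2/4}.
\]
By Lemma \ref{shift}, each cube has depth at most $(1-\delta)\omega+3t=\omega-13t$ for every nonzero $w\in\K$. For $w=0$ we use the empty target. Since $13t\ge10+t$, Theorem \ref{main} shows that $X\K$ misses a given cube with probability at most $e^{-t^2/2}$. By a union bound, it meets all the cubes with probability at least $1-e^{-t^2/4}$. On this event, every point of $(1-\delta)\omega\B^n$ is within $\epsilon$ of $X\K$ in the $\ell_\infty$ norm. This completes the proof.

\begin{thebibliography}{99}
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3, 2014.
\bibitem{Bor} C. Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete}, 70, 1985.
\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 12, 2012.
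\bibitem{CM} J. Chen and A. Maleki. Instance optimal sparse recovery from nonlinear observations: a unified framework. arXiv:2609.02120, 2026.
\bibitem{Eld} R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. \emph{Invent. Math.}, 201, 2015.
\bibitem{Gor} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.
\bibitem{IM} M. Isaksson and E. Mossel. Maximally stable Gaussian partitions with discrete applications. \emph{Israel J. Math.}, 189, 2012.
\bibitem{LM} R. Lata{\l}a and D. Matlak. Royen's proof of the Gaussian correlation inequality. arXiv:1512.08776, 2015.
\bibitem{Mil} E. Milman. Gaussian correlation via inverse Brascamp--Lieb. arXiv:2501.11018, 2025.
\bibitem{Mou} J. Mourtada. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071, 2026.
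\bibitem{NT} S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337, 2025.
\bibitem{Nee} J. Neeman. A multidimensional version of noise stability. \emph{Electron. Commun. Probab.}, 19, 2014.
\bibitem{ORS} S. Oymak, B. Recht and M. Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem{PVY} Y. Plan, R. Vershynin and E. Yudovina. High-dimensional estimation with geometric constraints. \emph{Inf. Inference}, 6, 2017.
\bibitem{Roy} T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. arXiv:1408.1028, 2014.
\bibitem{Sol} M. Soltanolkotabi. Learning ReLUs via gradient descent. In \emph{Advances in Neural Information Processing Systems}, 2017.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
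\end{thebibliography}
\end{document}
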